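# EXACT STEP-LENGTH BOUND FOR THE VARIABLE-METRIC EXTRAGRADIENT METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We study the extragradient method for convex–concave functions with Lipschitz partial gradients, using nonincreasing, uniformly positive definite metrics and variable steps bounded away from zero. The constant 4 in the step condition of Budak and Nichiporchuk can be lowered to the golden ratio, and in Hilbert space no further. With any smaller constant the iterates can be unbounded, and in $\mathbb R^n$ the error can grow by a factor exponential in $n$. Eventual convergence in $\mathbb R^n$ nevertheless persists with the constant $8/5$.

**Keywords:** saddle-point problems, extragradient methods, variable metric, step length, counterexample.

## 1. Introduction

Saddle points of smooth convex–concave functions are commonly computed by the extragradient method [1]. Budak and Nichiporchuk [2] equip each of the two variables with its own nonincreasing sequence of metrics. If the metrics are bounded below by $mI$ and the partial gradients are $L$-Lipschitz in each variable, their convergence theorem in $\mathbb R^n$ requires steps with $m-4\alpha_kL\geqslant\varepsilon>0$. We ask how far the constant 4 can be lowered.

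Known tools give part of the answer. Fejér-type arguments for variable metrics in Hilbert space are developed in [3]. For the related forward–backward–forward method they allow steps in any compact subinterval of $(0,m/\Lambda)$, where $\Lambda$ is the Lipschitz constant of the whole operator [4]. Eigenvalue estimates for saddle-point matrices [5, 6] lead to $\Lambda\leqslant\varphi L$, where $\varphi=(1+\sqrt5)/2$. Theorem 1 combines these ideas and replaces 4 with $\varphi$ for steps bounded away from zero. A sufficient condition of similar form appears in [7] for a different method. The golden ratio also occurs in [8], in the unrelated role of an averaging parameter.

Sharpness is a separate matter. The standard example $f=Lxy$ shows only that the constant is at least 1. Other linear instabilities do no better: for an unconstrained strongly convex–concave quadratic with the metric $mI$, every constant step below $m/L$ gives convergence.

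Our main result, Theorem 2, shows that $\varphi$ is nevertheless exact in Hilbert space. With any smaller constant, the iterates are unbounded for a strongly convex–concave quadratic on an orthant, with diagonal metrics and two step lengths. The threshold is obtained for arbitrary positive values of the three partial Lipschitz constants. In $\mathbb R^n$ the construction gives error growth exponential in $n$. It gives divergence already for $n=8$ if the metrics are required to decrease only on the current error vector, which is all the monotonicity that the proof in [2] uses.

Theorem 3 shows that the variation of the metric is essential. For a constant metric, and also for nonincreasing metrics in a fixed finite dimension, convergence holds with the constant $8/5<\varphi$. In these two cases we locate the best constant only within $[1,8/5]$. We also make no sharpness claim for constant step lengths.

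## 2. Exact Step-Length Bound for the Variable-Metric Extragradient Method

Let $X$ and $Y$ be closed convex subsets of real Hilbert spaces. We seek $z_*=(x_*,y^*)\in Z=X\times Y$ such that

$$f(x_*,y)\leqslant f(x_*,y^*)\leqslant f(x,y^*)\quad\forall (x,y)\in Z.\tag{1}$$

Put $F=(f'_x,-f'_y)$ and $G_k=\operatorname{diag}(G_k^x,G_k^y)$, with self-adjoint positive definite blocks. Write $\langle z,z'\rangle_k=\langle G_kz,z'\rangle$, and let $\|\cdot\|_k$ and $P_Z^{G_k}$ be the corresponding norm and projector. Starting from $z_0\in Z$, the method of [2] is

$$\bar z_k=P_Z^{G_k}\big(z_k-F_k(z_k)\big),\qquad z_{k+1}=P_Z^{G_k}\big(z_k-F_k(\bar z_k)\big),\qquad F_k=\alpha_kG_k^{-1}F.\tag{2}$$

The blocks are denoted $G(x_k)$, $G(y_k)$ in [2]. We index them by $k$, since the hypotheses there concern only the sequence, which may be prepared in advance.

We use the Lipschitz conditions

$$\begin{aligned}\|f'_x(x_1,y_1)-f'_x(x_2,y_2)\|&\leqslant L_1\|x_1-x_2\|+L_0\|y_1-y_2\|,\\ \|f'_y(x_1,y_1)-f'_y(x_2,y_2)\|&\leqslant L_0\|x_1-x_2\|+L_2\|y_1-y_2\|\end{aligned}\tag{3}$$

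on $Z$, the bounds

$$m_1I\preceq G_k^x\preceq MI,\qquad m_2I\preceq G_k^y\preceq MI,\qquad \beta\leqslant\alpha_k\leqslant\alpha\tag{4}$$

with positive constants, and the monotonicity condition

$$G_{k+1}\preceq G_k.\tag{5}$$

No lower bound on the steps is stated in [2], but some restriction is needed, because summable steps can stall the method. Condition (5) implies

$$\|z_{k+1}-z_*\|_{k+1}\leqslant\|z_{k+1}-z_*\|_k\quad\text{for all }k\text{ and all saddle points }z_*.\tag{6}$$

The threshold will be expressed through

$$\Theta=\alpha\max\Big(\frac{L_1}{m_1},\frac{L_2}{m_2}\Big)+\frac{\alpha^2L_0^2}{m_1m_2}.$$

The hypotheses of [2] give (3) with $L_0=L_1=L_2=L$. If also $m_1=m_2=m$, then $\Theta<1$ is equivalent to $m-\varphi\alpha L>0$.

In the convergence proofs we assume that $Z-Z$ spans a dense subspace. There is no loss of generality: passing to the closed affine hulls of $X$ and $Y$, projecting the gradients, and compressing the metrics preserves the iterates and the hypotheses.

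**Lemma 1.** *Let $f$ be convex–concave, let (3) and (4) hold, and let*
$$a\geqslant\alpha_k\max(L_1/m_1,L_2/m_2),\qquad b\geqslant\alpha_kL_0/\sqrt{m_1m_2}.$$
*Then for every real $c$ the map $F_k-cI$ is Lipschitz on $Z$ in the norm $\|\cdot\|_k$ with the constant*
$$\lambda(c)=a/2+\sqrt{(c-a/2)^2+b^2}.$$

**Proof.** Work in the scalar product $\langle\cdot,\cdot\rangle_k$. Then $F_k$ is the operator associated with $\alpha_kf$, and this function satisfies (3) with $L_1=L_2=a$, $L_0=b$.

It suffices to test an increment of $F_k-cI$ against a vector in the span of $Z-Z$. Restrict $f$ to a product of polytopes in $Z$ that contains the two points and whose affine hull is parallel to this vector. By continuity the points may be taken in the relative interior. By mollification we may assume that $f$ is smooth near the segment joining them.

The Jacobian is then $D+S$, where $0\preceq D\preceq aI$ and $S$ is skew-symmetric with $\|S\|\leqslant b$. Hence
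$$\|D+S-cI\|\leqslant\|D-\tfrac a2I\|+\|S+(\tfrac a2-c)I\|\leqslant\lambda(c).$$
Q.E.D.

**Theorem 1.** *Assume that:*

1. *$f$ is differentiable and convex–concave on $Z$, and problem (1) is solvable;*
2. *Conditions (3)–(5) are satisfied;*
3. *$\Theta<1$.*

*Then $\|z_k-z_*\|_k$ is nonincreasing for every saddle point $z_*$, and $z_k$ converges weakly to a saddle point. In finite dimension, (5) may be replaced with (6).*

**Proof.** Suppressing the index $k$, put
$$d=z_k-\bar z_k,\quad e=z_{k+1}-\bar z_k,\quad g_1=F_k(z_k)-F_k(\bar z_k),\quad g_2=F_k(z_{k+1})-F_k(\bar z_k).$$
For all $z\in Z$, the two projections in (2) give

$$\langle F_k(z_k)-d,\ z-\bar z_k\rangle_k\geqslant0,\tag{7}$$

$$\langle F_k(\bar z_k)-d+e,\ z-z_{k+1}\rangle_k\geqslant0,\tag{8}$$

and convexity–concavity gives

$$\langle F(\bar z_k),z-\bar z_k\rangle\leqslant f(x,\bar y_k)-f(\bar x_k,y).\tag{9}$$

The right-hand side of (9) is nonpositive at $z=z_*$. Using (8) and (9) at $z_*$, and then (7) at $z_{k+1}$, we obtain

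$$\begin{aligned}\|z_{k+1}-z_*\|_k^2-\|z_k-z_*\|_k^2&\leqslant-\|d-e\|_k^2-2\langle F_k(\bar z_k),e\rangle_k\\&\leqslant E:=2\langle g_1,e\rangle_k-\|d\|_k^2-\|e\|_k^2.\end{aligned}\tag{10}$$

Apply Lemma 1 with the values of $a,b$ corresponding to the step $\alpha$. Since $a+b^2=\Theta<1$, we have $\lambda(0)<1$, and
$$E\leqslant-(1-\lambda(0))\big(\|d\|_k^2+\|e\|_k^2\big).$$
By (6), the sequence $\|z_k-z_*\|_k$ is nonincreasing and $d,e\to0$.

Inequalities (7) and (9), together with $\alpha_k\geqslant\beta$, now give $\liminf\,(f(x,\bar y_k)-f(\bar x_k,y))\geqslant0$ for every $(x,y)\in Z$. By weak semicontinuity, every weak limit point of $z_k$ solves (1). In finite dimension we finish by taking such a point as $z_*$.

Under (5), the operators $G_k$ converge strongly to a positive definite $G$. If $z',z''$ are weak limit points, then
$$\|z_k-z'\|_k^2-\|z_k-z''\|_k^2=\langle2z_k-z'-z'',G_k(z''-z')\rangle$$
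converges. Its limits along the two subsequences are $\mp\langle G(z''-z'),z''-z'\rangle$, so $z'=z''$. Q.E.D.

Before treating $\Theta>1$, let us justify the remark about linear instability in the Introduction. For a strongly convex–concave quadratic with $\alpha L<m$, the eigenvalues $\mu$ of $\alpha F/m$ lie inside the rectangle $0\leqslant\operatorname{Re}\mu\leqslant1$, $|\operatorname{Im}\mu|\leqslant1$. The unconstrained iteration has eigenvalues $1-\mu+\mu^2$. Their squared modulus is $1-\nu^2+\nu^4$ on the vertical sides, where $\nu=\operatorname{Im}\mu$. It is $1-4\nu+\nu^2$ on the horizontal sides, where $\nu=\operatorname{Re}\mu\,(1-\operatorname{Re}\mu)$. By the maximum principle it is less than 1 inside.

Our example therefore uses a different mechanism. Large entries of the metric hold coordinates almost still, and short steps transport the point with almost no loss of norm. A constraint stops the point at a position where one long step increases the norm. Lowering an entry of the metric then restarts the motion.

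We first construct an idealized version of this process. Fix
$$0<a<1,\qquad 0<\omega<b,\qquad a+b^2>1,$$
and put $\sigma=(1-a)/b<b$ and $\eta=b+\sigma$. For a large parameter $R$, define a linear map $J$ of $\zeta=(p,r,s,v,u,t,q,p')\in\mathbb R^8$ by

$$\begin{aligned}
J^p&=\omega(r+t),& J^u&=au-bv+(1-a)t/R+\omega(q-r),\\
J^r&=\omega(s+u-p),& J^t&=\omega(p'-p)-(1-a)u/R,\\
J^s&=\omega(q-r)+\eta v/R,& J^q&=\omega(p'-s-u),\\
J^v&=bu-\eta s/R+\omega p',\qquad& J^{p'}&=-\omega(v+t+q).
\end{aligned}$$

The matrix $J$ is skew-symmetric except for the diagonal entry $a$. With the coordinates numbered $1,\dots,8$ as listed in $\zeta$, its entries above the diagonal are nonnegative.

An *arc* is a smooth curve $\zeta:[0,T]\to\mathbb R^8_+$, $T>0$, together with a set of *released* coordinates. Unreleased coordinates vanish on the arc. Each released coordinate either *moves* throughout, $\dot\zeta^i=-J^i(\zeta)$, or *rests* throughout, $\zeta^i=0$ and $J^i(\zeta)\geqslant0$. On every arc

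$$\frac{d}{d\tau}\|\zeta\|^2=-2\langle J\zeta,\zeta\rangle=-2au^2.\tag{11}$$

Let $\Pi$ be the projector onto the released coordinates and $[\,\cdot\,]_+$ the coordinatewise positive part. A *jump* is the transition
$$\zeta\mapsto\big[\zeta-\Pi J[\zeta-\Pi J\zeta]_+\big]_+ .$$

**Lemma 2.** *For all sufficiently large $R$ there is a path made of finitely many arcs and one jump such that:*

1. *It leads from $\zeta_0=(\sqrt2R,0,\dots,0)$ to $(0,\dots,0,R')$, where $R'>\sqrt2R$;*
2. *The released set contains $p$ initially, never shrinks, and finally contains all eight coordinates;*
3. *After the jump there occur, in this order, distinct arcs $A_1,\dots,A_7$ such that coordinate $i$ rests on $A_i$ with $J^i>0$ and remains zero afterwards.*

**Proof.** We use seven stages. All asymptotic notation refers to $R\to\infty$.

(i) Release $p,r,t$. The rotation $\dot p=-\omega(r+t)$, $\dot r=\dot t=\omega p$ leads to $p=0$, $r=t=R$. From now on $p$ rests.

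(ii) Release $s$. Follow $\dot r=-\omega s$, $\dot s=\omega r$, $\dot t=0$ until $r=\sqrt{2R}$ and $s=\sqrt{R^2-2R}$.

(iii) Release $u$ and let $r,s,u,t$ move. Introduce the variables

$$\hat s=s/R,\quad\hat t=t/R,\quad\hat r=r/\sqrt R,\quad\hat q=q/\sqrt R,\quad\theta=\omega\sqrt R\,\tau.\tag{12}$$

The coefficients of the linear system converge to those of
$$d\hat r/d\theta=-\hat s,\qquad du/d\theta=\hat r,\qquad d\hat s/d\theta=d\hat t/d\theta=0.$$
Its solution therefore converges in $C^1[0,2]$ to
$$\hat s=\hat t=1,\qquad\hat r=\sqrt2-\theta,\qquad u=\sqrt2\,\theta-\theta^2/2.$$
Thus $r$ first vanishes at $\theta=\sqrt2+o(1)$, and the curve stays in the orthant until then. We stop at that moment, when $u$, $s/R$, and $t/R$ all equal $1+o(1)$. From now on $r$ rests, since $J^r=\omega(s+u)\geqslant0$.

(iv) Release $v$ and make the jump. The coordinates $p,r,q,p'$ stay zero in both half-steps. The predictor is
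$$\bar s=s,\qquad\bar v=\eta s/R-bu=\sigma+o(1),$$
$$\bar u=(1-a)[u-t/R]_+=o(1),\qquad\bar t=t+(1-a)u/R.$$
Since $b\sigma=1-a$, the new point is
$$s^+=s-\eta\bar v/R,\qquad v^+=\eta s/R-b\bar u=\eta+o(1),$$
$$u^+=u-a\bar u+b\bar v-(1-a)\bar t/R=1+o(1),\qquad t^+=t+(1-a)\bar u/R.$$
Hence $\|\zeta\|^2$ increases by

$$\eta^2-2\eta\sigma+o(1)=b^2-\sigma^2+o(1).\tag{13}$$

(v) Release $q$ and let $s,v,u,t,q$ move. In the variables (12), the limiting system is $d\hat q/d\theta=\hat s$, $du/d\theta=-\hat q$, with $\hat s,\hat t,v$ constant. The solution converges in $C^1[0,2]$ to
$$\hat s=\hat t=1,\qquad v=\eta,\qquad\hat q=\theta,\qquad u=1-\theta^2/2.$$
Stop when $u$ first vanishes, at $\theta=\sqrt2+o(1)$. Then $q\sim\sqrt{2R}$, so $\omega q-bv>0$.

(vi) Let $u$ rest. Now $\dot t=0$, $\dot v=\eta s/R$, $\dot q=\omega s$, and $\dot s\leqslant-\omega q$, so $s$ reaches zero in finite time. For $R\geqslant b\eta/\omega^2$ the quantity $\omega q-bv$ does not decrease. Therefore $J^u>0$, as resting requires.

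(vii) Release $p'$ and let $p,r,s,u$ rest. We have $\dot p'=\omega(v+t+q)$. Each of $v,t,q$ decreases at the speed $\omega p'$ until it vanishes, and then rests. All three vanish in finite time, because $p'$ becomes positive and does not decrease. Since $\omega<b$, the quantity $\omega q-bv$ does not decrease while $v>0$. Thus $q>0$ when $v$ vanishes, and $J^u\geqslant0$ throughout. The other resting conditions are immediate. We end the path with two constant arcs.

On arcs, $u$ is nonzero only in stages (iii) and (v), where it is bounded and the duration is $O(R^{-1/2})$. By (11) and (13),
$$R'^2=2R^2+b^2-\sigma^2+o(1)>2R^2.$$

Take stage (v) as $A_1$, the first half of (vi) as $A_2$, and the first arc of (vii) as $A_3$. For $A_4,A_5$ take two consecutive short arcs just after $v$ vanishes, on which $p',q>0$. For $A_6,A_7$ take the two constant arcs. The formulas for $J$ give the required strict inequalities. Q.E.D.

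We now realize this path with bounded metrics and steps bounded away from zero, and repeat it indefinitely.

**Theorem 2.** *Let $L_0,L_1,L_2,m_1,m_2,\alpha$ be positive numbers with $\Theta>1$. Then there exist $M$, $\beta\in(0,\alpha)$, $\rho>1$, a positive integer $K$, and examples of the process (2) with $z_0\ne0$ for which*

$$\|z_{jK}\|\geqslant\rho^{\,j}\|z_0\|\tag{14}$$

*in each of the following settings:*

1. *The space is $\ell^2\times\ell^2$, condition (5) holds, and $j\geqslant0$ is arbitrary;*
2. *The space is $\mathbb R^n\times\mathbb R^n$ with any $n\geqslant4$, condition (5) holds, and $0\leqslant j\leqslant n/4$;*
3. *The space is $\mathbb R^8\times\mathbb R^8$, condition (6) holds, and $j\geqslant0$ is arbitrary.*

*In all the examples $X,Y$ are nonnegative orthants and $f$ is a strongly convex–concave quadratic form satisfying (3), so that $0$ is the only saddle point. The metrics are diagonal, $\alpha_k\in\{\beta,\alpha\}$, and (4) holds. The constants do not depend on $n$.*

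**Proof.** It suffices to treat $\alpha=m_1=m_2=1$. Indeed, an example $\tilde f$ for the constants $\alpha L_1/m_1$, $\alpha L_2/m_2$, $\alpha L_0/\sqrt{m_1m_2}$ yields the example $\alpha^{-1}\tilde f(\sqrt{m_1}x,\sqrt{m_2}y)$, after multiplying the metric blocks by $m_1,m_2$ and the steps by $\alpha$. This preserves (14), which we shall prove by comparing coordinates in the same block.

Exchanging the two variables and the sign of $f$ if necessary, assume $L_1\geqslant L_2$. Choose positive $a,b,\omega$ with
$$a<\min(1,L_1),\qquad a+b^2>1,\qquad\omega<b,\qquad b+5\omega\leqslant L_0.$$
Fix $R\geqslant\max(1,\eta)/\omega$ and a path as in Lemma 2, and fix $1<\rho<R'/(\sqrt2R)$. The last parameter $h\in(0,1)$ will be small. Constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $h$.

*The problem.* Number the coordinates $z^1,z^2,\dots$. Let $\mathbf J$ be the sum over $j\geqslant0$ of copies of $J$ acting on coordinates $7j+1,\dots,7j+8$. Thus $p'$ of one copy is $p$ of the next. Assign the coordinates of types $p,s,u$ to $x$, and those of types $r,v,t,q$ to $y$.

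Every nonzero off-diagonal entry joins an $x$-coordinate to a $y$-coordinate. Hence $F=\mathbf J+hI$ corresponds to
$$f(x,y)=\frac a2\sum_j u_j^2+\langle x,By\rangle+\frac h2\big(\|x\|^2-\|y\|^2\big),$$
where $B$ is the $(x,y)$ block of $\mathbf J$. Each row and column of $B$ has at most one entry of modulus $b$ and at most five other nonzero entries, of modulus at most $\omega$. Therefore $\|B\|\leqslant b+5\omega$, and (3) holds for $h\leqslant\min(L_1-a,L_2)$.

*The steps and metrics.* Replace each arc of duration $T$ by $\lfloor T/h\rfloor$ steps of length $h$, and the jump by one step of length 1. These $K$ steps form a *cycle*, which we repeat.

In cycle $j\geqslant0$, the diagonal entry of $G_k$ is 1 on coordinates $1,\dots,7j$ and on the currently released coordinates of copy $j$. All other diagonal entries are $1/h$. Then (4) and (5) hold with $M=1/h$, $\beta=h$, and the projector in (2) is $[\,\cdot\,]_+$.

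*One cycle.* Put $|z|=\sup_i2^i|z^i|$, extend the path by zeros, and define
$$U=\{z\geqslant0:\ z^1=\sqrt2R,\ \ |z-\zeta_0|\leqslant\sqrt h\}.$$
Consider the first cycle from any $z_0\in U$. The matrix $F$ is banded with bounded entries, so it is bounded in the norm $|\cdot|$. The maps $G_k^{-1}$ and $[\,\cdot\,]_+$ are nonexpansive in this norm. Step $k$ is therefore a $(1+C\alpha_k)$-Lipschitz map.

Since $G_k^{-1}=\Pi+O(h)$, a short step sends a point $\zeta(\tau)$ of an arc to
$$[\zeta(\tau)-h\Pi J\zeta(\tau)]_++O(h^2)=\zeta(\tau+h)+O(h^2).$$
The long step reproduces the jump to within $O(h)$, and rounding $T/h$ costs $O(h)$ per arc. The sum of the step lengths in a cycle is bounded independently of $h$. Accumulating these errors gives

$$|z_k-\zeta_k|\leqslant C\sqrt h,\qquad0\leqslant k\leqslant K,\tag{15}$$

where $\zeta_k$ is the corresponding point of the path and $\zeta_K$ is its endpoint. In particular, all predictors are bounded, and $|\bar z_k-\zeta_k|\leqslant C\sqrt h$ at short steps. For small $h$ we draw three conclusions.

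(a) We have $z_K^8\geqslant\rho\sqrt2R$.

(b) Coordinate $i$ is exactly zero at the end of the steps corresponding to $A_i$. Indeed, during these steps $F^i(\bar z_k)\geqslant\delta$, where $\delta>0$ does not depend on $h$. Thus $z_{k+1}^i\leqslant[z_k^i-\delta h]_+$ for $\lfloor T/h\rfloor$ consecutive steps, starting from a value $O(\sqrt h)$.

(c) Over all the steps at which its metric entry is $1/h$, coordinate $i$ moves by at most $2^{-i}Ch$ in total.

*Repetition.* The entries of $F$ above the diagonal are nonnegative. Hence, if the first $i$ coordinates of an iterate vanish, they vanish in its predictor and in all later iterates. By (b) and the order of the arcs $A_i$, we get $z_K^1=\dots=z_K^7=0$.

Delete these seven coordinates and divide by $z_K^8/(\sqrt2R)\geqslant\rho$. By (c), applied to coordinates $i\geqslant9$, the resulting vector $\tilde z$ satisfies
$$|\tilde z-\zeta_0|\leqslant2^{-7}(\sqrt h+Ch)\leqslant\sqrt h.$$
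So $\tilde z\in U$. The iteration is positively homogeneous, and on the remaining coordinates the next cycle is a shifted copy of the first. Starting from $z_0=\zeta_0$, we obtain by induction $z_{jK}^{7j+1}\geqslant\rho^j\sqrt2R$. This proves assertion 1.

*Truncation.* Let $N=\lfloor n/4\rfloor$ and keep only the first $7N+1$ coordinates. In the first $N$ cycles this amounts to replacing some entries $h$ of $G_k^{-1}$ by zero in the iteration formulas, which preserves all the estimates. Afterwards keep the metric fixed.

There are $3N+1\leqslant n$ coordinates in $x$ and $4N\leqslant n$ in $y$. Add coordinates that enter $f$ only through its last term, have metric entry 1, and start at zero. This proves assertion 2.

*Closing the chain.* Take two copies of $J$, with indices read modulo 14. The bound on $B$ is unchanged. Use the same first cycle, except that entry $i$ of the metric returns to $1/h$ immediately after the steps corresponding to $A_i$, for $i=1,\dots,7$. Each later cycle is the preceding one shifted by 7.

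Coordinate $i$ of the path vanishes after $A_i$ and may be regarded as unreleased there. Hence (15) and (a)–(c) remain valid, now in the maximum norm. By (b), an entry of the metric is raised only when the corresponding coordinate of the iterate is zero. This gives (6).

Let $C_0h$ bound the displacements in (c) for starting points within $\sqrt h$ of $\zeta_0$, and take $h$ so small that $2C_0h\leqslant\sqrt h$. Replace $U$ by the set of $z\geqslant0$ with
$$z^1=\sqrt2R,\qquad z^2,\dots,z^7\leqslant2C_0h,\qquad z^8,\dots,z^{14}\leqslant C_0h.$$
After one cycle, $z^1,\dots,z^7\leqslant C_0h$ by (b) and (c), and $z^9,\dots,z^{14}\leqslant2C_0h$ by (c). Shifting and normalizing again returns the point to $U$, so the induction applies. Adding two idle $x$-coordinates proves assertion 3. Q.E.D.

It remains to see what happens when the metric varies less. We add a residual to the distance used in Theorem 1. The residual estimate (16) below follows the argument of Cai, Oikonomou, and Zheng [9]. The additional observation is that the bounds for the distance and for the residual cannot be attained together.

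**Theorem 3.** *Assume that:*

1. *Conditions 1 and 2 of Theorem 1 are satisfied;*
2. *$\alpha\max\big(L_1/m_1,\ L_2/m_2,\ L_0/\sqrt{m_1m_2}\big)\leqslant5/8$;*
3. *$G_k\preceq\gamma_kG_{k+1}$, where $\gamma_k\geqslant1$ and $\Gamma=\prod_k\gamma_k<\infty$.*

*Then $z_k$ converges weakly to a saddle point. For every saddle point $z_*$,*
$$\|z_k-z_*\|_k\leqslant C\sqrt\Gamma\,\|z_0-z_*\|_0,$$
*where $C$ depends only on $\alpha/\beta$.*

Condition 3 holds with $\Gamma=1$ for a constant metric. In $\mathbb R^n\times\mathbb R^n$ it follows from (4) and (5) with $\gamma_k=\det G_k/\det G_{k+1}$, and then $\Gamma\leqslant(M^2/(m_1m_2))^n$. Thus, for $1/\varphi<\alpha L/m\leqslant5/8$ and the $M,\beta$ of Theorem 2, the worst-case growth of the error is bounded both below and above by exponentials in $n$.

**Proof.** We keep the notation of Theorem 1. Inequality (10) did not use $\Theta<1$. Put
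$$\xi_{k+1}=F(z_{k+1})-F(\bar z_k)+\alpha_k^{-1}G_k(z_k-z_{k+1}).$$
By (8), $\langle\xi_k-F(z_k),z_k-z\rangle\geqslant0$ for $k\geqslant1$ and $z\in Z$.

Fix $k\geqslant1$. Up to (18), all norms and scalar products are those of $G_k$. Let
$$w=\alpha_kG_k^{-1}\xi_k,\qquad w^+=\alpha_kG_k^{-1}\xi_{k+1}=g_2+d-e.$$
Using (7) at $z_{k+1}$ and (8) at $z_k$, we find
$$\langle w,d\rangle\geqslant\langle F_k(z_k),d\rangle\geqslant\langle d,e\rangle+\|d-e\|^2+\langle g_1,d-e\rangle.$$
Since $\|w\|^2\geqslant2\langle w,d\rangle-\|d\|^2$, it follows that

$$\|w^+\|^2-\|w\|^2\leqslant Q:=\|g_2\|^2-\|e\|^2-2\langle g_1-g_2,d-e\rangle.\tag{16}$$

For $a=b=5/8$, Lemma 1 gives
$$\lambda(1/10)<0.973,\qquad\lambda(-19/71)<1.166,\qquad\lambda(89/20)<4.497.$$
Apply these bounds to the pairs $(z_k,\bar z_k)$, $(z_{k+1},\bar z_k)$, and $(z_k,z_{k+1})$, respectively. Squaring shows that the following expressions are nonnegative:
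$$\begin{aligned}
S_1&=300\|d\|^2+64\langle g_1,d\rangle-320\|g_1\|^2,\\
S_2&=366\|e\|^2-152\langle g_2,e\rangle-284\|g_2\|^2,\\
S_3&=34\|d-e\|^2+712\langle g_1-g_2,d-e\rangle-80\|g_1-g_2\|^2.
\end{aligned}$$
Expansion verifies the identity

$$348(E+Q)+S_1+S_2+S_3=-10\|d\|^2-7\|e\|^2-\|20g_1-4g_2-2d-17e\|^2.\tag{17}$$

Put $\Delta_k=\|d\|^2+\|e\|^2$ and $\kappa=(\alpha/\alpha_k)^2$. By (17), $E+Q\leqslant-0.02\Delta_k$. By monotonicity of $F$, also $Q\leqslant(\lambda(0)^2-1)\|e\|^2\leqslant0.03\Delta_k$.

If $\alpha_k\geqslant0.96\alpha$, then $1\leqslant\kappa<1.1$, and therefore

$$E+\kappa Q\leqslant-0.01\Delta_k.\tag{18}$$

If $\alpha_k<0.96\alpha$, Lemma 1 applies with $a=b=0.6$ and $\lambda(0)<0.98$. Then $Q\leqslant0$ and $E\leqslant-0.02\Delta_k$, so (18) holds again.

Returning to the original scalar product, set
$$V_k=\|z_k-z_*\|_k^2+\alpha^2\langle G_k^{-1}\xi_k,\xi_k\rangle.$$
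From (5), (10), (16), (18), and $G_{k+1}^{-1}\preceq\gamma_kG_k^{-1}$ we obtain
$$V_{k+1}\leqslant\gamma_k\,(V_k-0.01\Delta_k),\qquad k\geqslant1.$$

At $k=0$, the projector is nonexpansive, $F_0$ is 2-Lipschitz, and $z_*$ is fixed by both half-steps. Hence the vectors $z_1-z_*$, $d$, $e$, $g_2$ are bounded in $\|\cdot\|_0$ by absolute multiples of $\|z_0-z_*\|_0$. Thus $V_1\leqslant C^2\gamma_0\|z_0-z_*\|_0^2$ with $C$ depending only on $\alpha/\beta$, which proves the stated bound.

The recursion also shows that $V_k$ converges and $\sum_k\Delta_k<\infty$. Consequently $d,e,\xi_k\to0$, and $\|z_k-z_*\|_k$ converges for every saddle point. The last two paragraphs of the proof of Theorem 1 now give weak convergence. Q.E.D.
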